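\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\avg}{\frac1M\sum_{m}}
\newcommand{\Epar}{\mathcal{E}_{\mathrm{par}}}
\newcommand{\Eseq}{\mathcal{E}_{\mathrm{seq}}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Minimax Rates of Sequential and Parallel Learning\\ on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients with heterogeneous data can train a shared model in parallel, as in federated averaging, or in sequence, as in sequential split learning. We compare the best possible algorithms of the two kinds, for smooth convex objectives with stochastic gradients, $M$ clients, $R$ rounds and $K$ local steps. For parallel training we determine the minimax error up to absolute constants, at every level of gradient dissimilarity $\zeta$ and Hessian dissimilarity $\tau$. Heterogeneity adds the term $\min\{\zeta D/R,\tau D^2/R^2\}$, where $D$ bounds the distance to a minimizer. The result also closes the $\log^2M$ gap that remained in the homogeneous case. For sequential training we determine the minimax error when $R\gtrsim\log\log M$ and the gradient noise is not extremely small. Its heterogeneity term is smaller by a factor between $\sqrt M$ and $M$. The upper bounds use a new local-update method, and the lower bounds hold for all randomized algorithms.
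\end{abstract}

\section{Introduction}
In federated learning and split learning, $M$ clients try to solve
\begin{equation*}
\min_{x\in\R^d}\Big\{F(x):=\frac1M\sum_{m=1}^MF_m(x)\Big\},
\end{equation*}
where only client $m$ can draw stochastic gradients of $F_m$. Federated Averaging (\texttt{FedAvg}; \citealp{mcmahan}) lets all clients work at once and then merges their models. Sequential Split Learning (\texttt{SSL}; \citealp{gupta}) hands a single model from one client to the next.

\paragraph{Motivation.} \citet{li23} proved convergence guarantees for \texttt{SSL} and found that they depend more mildly on heterogeneity than those of \texttt{FedAvg}. For convex objectives the gain is a factor $M^{1/3}$. This compares two particular algorithms. It does not say whether the gain belongs to sequential training itself, or how much heterogeneity must cost under either schedule. To our knowledge, the second question has been open even for parallel training since the work of \citet{wps20}.

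\paragraph{Our focus: the best algorithm for each schedule.} In a \emph{visit}, one client draws $K$ stochastic gradients at adaptively chosen points.
\begin{itemize}[leftmargin=1em]
\item A \textbf{parallel algorithm} has $R$ rounds. In each round all $M$ clients are visited at the same time, and each knows everything from the earlier rounds. This is the intermittent communication model.
\item A \textbf{sequential algorithm} makes $MR$ visits one after another, to clients of its choice. Each visit knows everything from the earlier visits. We count $M$ visits as one round.
\end{itemize}
Both use $MKR$ gradients. Both may be randomized, and may output any function of what they have seen.

\paragraph{Update rule of \texttt{Relay}.} Our main method, Algorithm~\ref{alg:relay}, runs for $T$ epochs. It keeps a shared point $z$, an \emph{anchor} $x_m$ for each client, and corrections $\lambda_m$ that sum to zero. A bar denotes an average over clients. In epoch $t$, put $A_t=t(t+1)/2$ and $\theta=2/(t+1)$. Client $m$ then works on
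\begin{equation}\label{eq:psi}
\psi_m(u):=\frac{A_tF_m\big((1-\theta)x_m+\theta u\big)-A_{t-1}F_m(x_m)}{t}-\inp{\lambda_m}{u}.
\end{equation}
Since $\nabla\psi_m(u)=\nabla F_m((1-\theta)x_m+\theta u)-\lambda_m$, a stochastic gradient of $\psi_m$ costs one stochastic gradient of $F_m$. A call to the local solver, Algorithm~\ref{alg:local}, is one visit.

\begin{algorithm}[ht]
\caption{\texttt{Relay} with relay length $S$, $T$ epochs and learning rate $\eta$}\label{alg:relay}
\begin{algorithmic}[1]
\State $z=x_1=\dots=x_M=0$
\For{epoch $t=1,\dots,T$, with $\gamma=\eta t$,}
\State \textbf{Option I:} $\lambda_m=A_{t-1}(\bar x-x_m)/(2\eta T^2)$
\State \textbf{Option II:} reset every $x_m$ to $\bar x$, and set $\lambda_m=c_m-\bar c$, where $c_m$ is the mean of
\Statex \hspace{3em} $K$ stochastic gradients of $F_m$ at $(1-\theta)\bar x+\theta z$
\For{$i=1,\dots,S$ \textbf{in sequence}, starting from $P_0=0$,}
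\State $w_i=z-\alpha_iP_{i-1}$, where $\alpha_i=\frac\gamma4(2-\frac iS)$
\State Draw $m_i$ uniformly; $(\cdot,p_i)=\texttt{Local}(\psi_{m_i},w_i,\gamma)$; $P_i=P_{i-1}+p_i$
\EndFor
\State $w=\frac1S\sum_iw_i$; every client computes $(u_m,\cdot)=\texttt{Local}(\psi_m,w,2\gamma)$
\State $z\gets z-\frac\gamma4P_S$, and $x_m\gets(1-\theta)x_m+\theta u_m$ for all $m$
\EndFor
\State \Return $\bar x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\texttt{Local}(\psi,w,\gamma)$, with $B_k=k(k+1)/2$}\label{alg:local}
\begin{algorithmic}[1]
\State $u_0=v_0=w$
\For{local step $k=1,\dots,K$}
\State Draw a stochastic gradient $g_k$ of $\psi$ at $y_k=(B_{k-1}u_{k-1}+kv_{k-1})/B_k$
\State $v_k=w-\frac{\gamma}{B_K+B_k}\sum_{j\le k}jg_j$, and $u_k=(B_{k-1}u_{k-1}+kv_k)/B_k$
\EndFor
\State \Return $u=u_K$ and $p=\frac1{B_K}\sum_{k\le K}kg_k$
\end{algorithmic}
\end{algorithm}

With $S=1$ an epoch takes at most three parallel rounds. With $S=M$ it takes at most three sequential rounds. Every update is a linear combination with fixed coefficients, so it acts separately on the two portions of a split model.

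\section{Contributions}

\paragraph{Brief literature review.} Sharp bounds are known for \texttt{FedAvg} \citep{glasgow,patel24} and, for large $R$ and small learning rates, for \texttt{SSL} \citep{li25}. \citet{patel26} give nearly tight rates for \texttt{FedAvg} under bounded Hessian dissimilarity. For arbitrary parallel algorithms with stochastic gradients, the two extreme cases are understood. On homogeneous data, \citet{wbss} found the minimax rate up to a factor $\log^2M$. When heterogeneity is bounded only at the optimum, accelerated minibatch SGD is optimal among zero-respecting algorithms \citep{wps20,patel24}. With exact gradients, optimal communication under Hessian similarity is known for full participation \citep{arjevani,kovalev,jiang} and for client sampling \citep{lin}. \citet{arjevani} also sketch a $\zeta D/R$ lower bound for nonsmooth objectives and span-type algorithms, and ask what can be attained.

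\paragraph{Challenges.} There are three.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item $K$ noisy steps cannot solve a local problem accurately, and acceleration across rounds tends to amplify the errors. The function $\psi_m$ is only $\theta L$-smooth, and our recursion needs only constant relative accuracy on it.
\item In sequential training different clients see different models. Paying $\zeta$ times the distance between these models would forfeit the gain in $M$. We instead apply Jensen's inequality to an average of Moreau envelopes.
\item The lower bound of \citet{wbss} reveals a hidden direction with small probability, so the luckiest of $M$ clients runs ahead. This causes their logarithm. In our instance every gradient reveals at most one direction, and a client needs more than $K$ of them to advance.
\end{enumerate}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1em]
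\item We determine the minimax error of parallel training up to absolute constants, jointly in $L,D,\sigma,\zeta,\tau,M,K$ and $R\ge3$ (Theorem~\ref{thm:main}).
\item We do the same for sequential training, outside a regime of very small noise or very few rounds. For strongly convex objectives we obtain both round complexities up to logarithmic factors (Corollary~\ref{cor:sc}).
\item We show that the advantage of sequential training on heterogeneous data holds against every parallel algorithm, and we find its size (Section~\ref{sec:vs}).
\end{itemize}

\section{Convergence theory}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\subsection{Assumptions}
\begin{assumption}\label{as:1}
Each $F_m$ is convex and $L$-smooth. The function $F$ has a minimizer $x^*$ with $\norm{x^*}\le D$. We write $F^*=F(x^*)$.
\end{assumption}

\begin{assumption}[Stochasticity]\label{as:2}
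Given the past, a stochastic gradient of $F_m$ at $x$ has mean $\nabla F_m(x)$ and variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:3}
Let $h_m=F_m-F$. There are $\zeta\in[0,\infty]$ and $\tau\in[0,L]$ such that, for all $x,y$,
\[
\avg\norm{\nabla h_m(x)}^2\le\zeta^2,\qquad \avg\norm{\nabla h_m(x)-\nabla h_m(y)}^2\le\tau^2\norm{x-y}^2 .
\]
\end{assumption}

Taking $\zeta=\infty$ removes the first condition and taking $\tau=L$ removes the second. Our results therefore cover each condition alone. The first is the uniform condition of \citet{li23} with $B=0$. It is stronger than the bound $\zeta_*$ at the optimum that they use for convex objectives.

We define the minimax errors $\Epar$ and $\Eseq$ as
\[
\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E[F(\hat x)-F^*],
\]
where $\hat x$ is the output. The infimum runs over parallel or sequential algorithms respectively, and the instances satisfy Assumptions~\ref{as:1}--\ref{as:3}.

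\subsection{Minimax analysis}
\begin{theorem}\label{thm:main}
Let $M\ge2$, $K\ge1$, $R\ge3$ and $\sigma\le LD\sqrt{MKR}$. Put
\[
H:=\min\Big\{\frac{\zeta D}{R},\ \frac{\tau D^2}{R^2}\Big\}.
\]
\begin{itemize}[leftmargin=1em]
\item \textbf{Parallel:}
\begin{equation}\label{eq:par}
\Epar\asymp\frac{\sigma D}{\sqrt{MKR}}+\frac{LD^2}{K^2R^2}+\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\Big\}+H .
\end{equation}
\item \textbf{Sequential:} if also $R\ge4\lceil\log_2\log_2M\rceil$ and $\sigma\ge LD/\sqrt{MK^3R^3}$, then
\begin{equation}\label{eq:seq}
\Eseq\asymp\frac{\sigma D}{\sqrt{MKR}}+\min\Big\{\frac{LD^2}{MR^2},\frac{H}{\sqrt M}\Big\}.
\end{equation}
For smaller $\sigma$ the lower bound still holds, and the upper bound holds after adding $LD^2/(MK^2R^2)$.
\end{itemize}
\end{theorem}

If $\sigma>LD\sqrt{MKR}$, both errors are of order $LD^2$ and the output $0$ is optimal (Lemma~\ref{lem:wbss}). The new ingredients of Theorem~\ref{thm:main} are the next two results.

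\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $S,T\ge1$ and $\eta\le K^2/(32L)$. The output of \texttt{Relay} satisfies:
\begin{itemize}[leftmargin=1em]
\item \textbf{Option I:}\quad $\displaystyle\E[F(\bar x)-F^*]\le\frac{4\norm{x^*}^2}{\eta ST^2}+\frac{6\eta T\sigma^2}{K}+2\eta\zeta^2$.
\item \textbf{Option II:}\quad $\displaystyle\E[F(\bar x)-F^*]\le\frac{4\norm{x^*}^2}{\eta ST^2}+\frac{8\eta T\sigma^2}{K}$, provided that $8\eta\tau\sqrt S\le1$.
\end{itemize}
With $T=\lfloor R/3\rfloor$, the better option and a tuned $\eta$,
\begin{equation}\label{eq:tuned}
\E[F(\bar x)-F^*]\lesssim\frac{LD^2}{SK^2R^2}+\frac{\sigma D}{\sqrt{SKR}}+\frac H{\sqrt S}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $M\ge2$ and $K,R\ge1$:
\begin{itemize}[leftmargin=1em]
\item \textbf{Stochasticity:} $\Epar\gtrsim\min\{LD^2/R^2,\ \sigma D/\sqrt{KR}\}$, even if all clients are identical.
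\item \textbf{Heterogeneity:} $\Epar\gtrsim H$ and $\Eseq\gtrsim\min\{LD^2/(MR^2),\ H/\sqrt M\}$, even with exact gradients.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:sc}
Suppose in addition that each $F_m$ is $\mu$-strongly convex, that $\kappa=L/\mu$ exceeds an absolute constant, and that $0<\epsilon\le\mu D^2/2$. Let $R_\epsilon\ge1$ be the least number of rounds in which expected error $\epsilon$ can be guaranteed in every dimension.
\begin{itemize}[leftmargin=1em]
\item \textbf{Parallel:} $R_*\lesssim R_\epsilon\lesssim R_*\log(\mu D^2/\epsilon)$, where
\[
R_*=1+\frac{\sigma^2}{\mu MK\epsilon}+\frac{\sqrt\kappa}{K}+\min\Big\{\sqrt\kappa,\frac{\sigma^2}{\mu K\epsilon}\Big\}+\min\Big\{\frac{\zeta}{\sqrt{\mu\epsilon}},\sqrt{\frac\tau\mu}\Big\}.
\]
\item \textbf{Sequential:} if $\sigma^2\ge\epsilon\sqrt{ML\mu}$, then $R_*\lesssim R_\epsilon\lesssim(R_*+\log_2\log_2M)\log(\mu D^2/\epsilon)$, where
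\[
R_*=1+\frac{\sigma^2}{\mu MK\epsilon}+\min\Big\{\sqrt{\frac\kappa M},\ \frac{\zeta}{\sqrt{M\mu\epsilon}},\ \frac{\sqrt{\tau/\mu}}{M^{1/4}}\Big\}.
\]
\end{itemize}
\end{corollary}

\paragraph{Effect of local steps.} Equation~\eqref{eq:par} says exactly when a parallel method can beat the guarantee of accelerated minibatch SGD by more than a constant factor. Three conditions must hold together: $K\gg1$, $\sigma\ll LD\sqrt K/R^{3/2}$, and at least one of $\zeta\ll LD/R$ and $\tau\ll L$. Under these conditions \texttt{Relay} is optimal. No number of local steps reduces the term $H$.

\subsection{Sequential vs parallel training on heterogeneous data}\label{sec:vs}

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.6}
\caption{Convex case, with constants and the common term $\sigma D/\sqrt{MKR}$ omitted. The first two rows need only $\zeta_*\le\zeta$. The last two rows are matching upper and lower bounds under the conditions of Theorem~\ref{thm:main}.}\label{tab}
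\begin{tabular}{ll}
\toprule
Method&Bound\\\midrule
\texttt{FedAvg} (as in \citealp{li23})&$\frac{LD^2}{R}+\frac{(L\sigma^2D^4)^{1/3}}{K^{1/3}R^{2/3}}+\frac{(L\zeta_*^2D^4)^{1/3}}{R^{2/3}}$\\
\texttt{SSL} \citep{li23}&$\frac{LD^2}{R}+\frac{(L\sigma^2D^4)^{1/3}}{(MK)^{1/3}R^{2/3}}+\frac{(L\zeta_*^2D^4)^{1/3}}{M^{1/3}R^{2/3}}$\\
Accelerated minibatch SGD \citep{lan12}&$\frac{LD^2}{R^2}$\\
Lower bound of \citet{wbss}&$\frac{LD^2}{K^2R^2}+\min\{\frac{LD^2}{R^2\log^2M},\frac{\sigma D}{\sqrt{KR}}\}$\\\midrule
Best parallel algorithm&$\frac{LD^2}{K^2R^2}+\min\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\}+\min\{\frac{\zeta D}R,\frac{\tau D^2}{R^2}\}$\\
Best sequential algorithm&$\min\{\frac{LD^2}{MR^2},\frac{\zeta D}{\sqrt MR},\frac{\tau D^2}{\sqrt MR^2}\}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The advantage grows with heterogeneity.} Table~\ref{tab} collects the rates. For $H>0$, the ratio of the heterogeneity terms in \eqref{eq:par} and \eqref{eq:seq} is
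\[
\max\Big\{\sqrt M,\ M\cdot\frac{H}{LD^2/R^2}\Big\}.
\]
It equals $\sqrt M$ on mildly heterogeneous data and rises to $M$ on arbitrary data. The advantage disappears when the common statistical term dominates. The comparison is at equal total computation, as in \citet{li23}. A sequential round takes $M$ times as long as a parallel one.

\paragraph{Comparison with \texttt{FedAvg} and \texttt{SSL}.} A minimum is at most a weighted geometric mean. The two optimal heterogeneity terms are therefore at most
\[
\frac{(L\zeta^2D^4)^{1/3}}{R^{4/3}}\qquad\text{and}\qquad\frac{(L\zeta^2D^4)^{1/3}}{M^{2/3}R^{4/3}}.
\]
When $\zeta\asymp\zeta_*$, this doubles the exponents of $M$ and $R$ in the corresponding terms for \texttt{FedAvg} and \texttt{SSL}.

\section{Conclusion}
For smooth convex objectives, heterogeneity costs $H$ in parallel training and $\min\{LD^2/(MR^2),H/\sqrt M\}$ in sequential training. The ordering that \citet{li23} found for two algorithms thus holds for the two schedules themselves, and with a larger gap. The sequential rate with nearly exact gradients remains open, as does the non-convex case.

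\clearpage
\begin{center}\LARGE Appendix\end{center}
\appendix

\section{Notations and technical lemmas}

\subsection{Basic identities and inequalities}
Write $D_f(x,y)=f(x)-f(y)-\inp{\nabla f(y)}{x-y}$. A convex $L$-smooth function satisfies
\begin{equation}\label{eq:breg}
\frac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2\le D_f(x,y)\le\frac L2\norm{x-y}^2 .
\end{equation}
For any points $x_1,\dots,x_M$ with mean $\bar x$,
\begin{equation}\label{eq:merge}
F(\bar x)\le\avg\big[F_m(x_m)-\inp{\nabla h_m(\bar x)}{x_m-\bar x}\big].
\end{equation}
To see this, average the inequalities $D_{F_m}(x_m,\bar x)\ge0$ and use $\sum_m\inp{\nabla F(\bar x)}{x_m-\bar x}=0$.

\subsection{Technical lemmas}
\begin{lemma}[Local solver]\label{lem:local}
Let $\psi$ be convex and $\ell$-smooth, with unbiased stochastic gradients of variance at most $\sigma^2$. Suppose $\gamma\ell\le K^2/8$, and let $(u,p)=\texttt{Local}(\psi,w,\gamma)$. For every fixed $x$,
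\begin{align}
\E\Big[\psi(u)+\frac{\norm{u-w}^2}{2\gamma}\Big]&\le\psi(x)+\E\Big[\inp p{w-x}-\frac\gamma4\norm p^2\Big]+\frac{2\gamma\sigma^2}K\label{eq:loc1}\\
&\le\psi(x)+\frac{\norm{x-w}^2}{\gamma}+\frac{2\gamma\sigma^2}K.\label{eq:loc2}
\end{align}
\end{lemma}
\begin{proof}
Translate so that $w=0$. Define $Q(x)=\psi(x)+\norm x^2/(2\gamma)$, $l_k(x)=\psi(y_k)+\inp{g_k}{x-y_k}$ and
\[
\Psi_k(x)=\sum_{j\le k}j\,l_j(x)+\frac{B_K+B_k}{2\gamma}\norm x^2 .
\]
The function $\Psi_k$ is $(B_K/\gamma)$-strongly convex and is minimized at $v_k$. With $\Delta_k=v_k-v_{k-1}$, this gives
\[
\Psi_k(v_k)\ge\Psi_{k-1}(v_{k-1})+\frac{B_K}{2\gamma}\norm{\Delta_k}^2+k\,l_k(v_k)+\frac{k\norm{v_k}^2}{2\gamma}.
\]
Let $\xi_k=g_k-\nabla\psi(y_k)$. We have $u_k-y_k=k\Delta_k/B_k$ and $k^2\le2B_k$. Smoothness at $y_k$ and convexity of $\psi$ and $\norm\cdot^2$ give
\[
B_kQ(u_k)\le B_{k-1}Q(u_{k-1})+k\,l_k(v_k)-k\inp{\xi_k}{v_k-y_k}+\frac{k\norm{v_k}^2}{2\gamma}+\ell\norm{\Delta_k}^2 .
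\]
The quantity $B_kQ(u_k)-\Psi_k(v_k)$ is zero at $k=0$. Since $\ell\le B_K/(4\gamma)$, it increases at step $k$ by at most
\[
-k\inp{\xi_k}{v_k-y_k}-\frac{B_K}{4\gamma}\norm{\Delta_k}^2\le-k\inp{\xi_k}{v_{k-1}-y_k}+\frac{\gamma k^2\norm{\xi_k}^2}{B_K}.
\]
The first term on the right has mean zero. Summing and using $\sum_kk^2\le KB_K$, we get
\[
\E Q(u_K)\le\E\Psi_K(v_K)/B_K+2\gamma\sigma^2/K.
\]
The affine function $l=\sum_kk\,l_k/B_K$ has slope $p$, and $\E\,l(x)\le\psi(x)$ for fixed $x$. Moreover,
\[
\Psi_K(v_K)/B_K=\min_v\{l(v)+\norm v^2/\gamma\}=l(x)-\inp px-\gamma\norm p^2/4 .
\]
This proves \eqref{eq:loc1}. Young's inequality gives \eqref{eq:loc2}.
\end{proof}

\begin{lemma}[Hidden directions]\label{lem:hidden}
Let $e_1,\dots,e_J$ be a uniformly random orthonormal family in $\R^d$, and let $0<\beta<1$. For $i=1,\dots,N$, let $y^i$ be a measurable function of $(e_j)_{j\in I_i}$, where each $I_i$ is a fixed set. If $d\ge J+2\beta^{-2}\log(4JN)$, then with probability at least $1/2$,
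\[
|\inp{e_j}{y^i}|\le\beta\norm{y^i}\qquad\text{for all $i$ and all $j\notin I_i$.}
\]
\end{lemma}
\begin{proof}
Given $(e_{j'})_{j'\in I_i}$, the vector $e_j$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. By the spherical cap bound \citep{ball}, each inequality fails with probability at most $2e^{-(d-J)\beta^2/2}$. Take a union bound.
\end{proof}

\begin{lemma}[Part of Theorem 1 of \citealp{wbss}]\label{lem:wbss}
Let $M\ge2$ and let $d$ be sufficiently large. For every randomized parallel algorithm there is an instance with identical clients, satisfying Assumptions~\ref{as:1} and~\ref{as:2}, on which
\[
\E[F(\hat x)-F^*]\gtrsim\frac{LD^2}{K^2R^2}+\min\Big\{\frac{\sigma D}{\sqrt{MKR}},LD^2\Big\}.
\]
\end{lemma}
With identical clients, one client can simulate a sequential algorithm in a single round of $MKR$ steps. Applying the lemma with $(2,MKR,1)$ in place of $(M,K,R)$ gives
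\begin{equation}\label{eq:seqstat}
\Eseq\gtrsim\frac{LD^2}{(MKR)^2}+\min\Big\{\frac{\sigma D}{\sqrt{MKR}},LD^2\Big\}.
\end{equation}

\section{Proofs of Theorem~\ref{thm:upper}}

\subsection{Finding the recursion}
Fix an epoch $t$. Let $z,x_m,\lambda_m$ be the values after the option has been executed, and let $z^+,x_m^+$ be the values at the end of the epoch. Put $\delta_m=u_m-\bar u$. We use $A_t\theta=t$ and $A_t(1-\theta)=A_{t-1}$ throughout.

\begin{lemma}\label{lem:rec}
If $\eta\le K^2/(32L)$, then under either option
\begin{multline*}
\E\avg\Big[A_tF_m(x_m^+)-A_{t-1}F_m(x_m)-t\inp{\lambda_m}{\delta_m}+\frac{\norm{\delta_m}^2}{4\eta}\Big]+\frac{\E\norm{\bar u-z}^2}{8\eta S}\\
\le tF^*+\frac2{\eta S}\E\big[\norm{z-x^*}^2-\norm{z^+-x^*}^2\big]+\frac{6\eta t^2\sigma^2}K .
\end{multline*}
\end{lemma}
\begin{proof}
Condition on everything up to and including the choice of the $\lambda_m$. Each $\psi_m$ is convex and $\theta L$-smooth. Since $2\gamma\theta L\le4\eta L\le K^2/8$, Lemma~\ref{lem:local} applies to every call in the epoch. Convexity of $F_m$ in \eqref{eq:psi} gives $\psi_m(u)\le F_m(u)-\inp{\lambda_m}u$. As $\sum_m\lambda_m=0$, it follows that $\avg\psi_m(x^*)\le F^*$.

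\emph{The relay.} Define the convex function
\[
\Phi(y)=\avg\min_u\Big\{\psi_m(u)+\frac{\norm{u-y}^2}{2\gamma}\Big\}.
\]
The client $m_i$ is uniform and independent of $w_i$. Hence \eqref{eq:loc1} with $x=x^*$ gives
\begin{equation}\label{eq:phi}
\E\Phi(w_i)\le F^*+\E\Big[\inp{p_i}{w_i-x^*}-\frac\gamma4\norm{p_i}^2\Big]+\frac{2\gamma\sigma^2}K .
\end{equation}
We have $2\inp{p_i}{P_{i-1}}=\norm{P_i}^2-\norm{P_{i-1}}^2-\norm{p_i}^2$, $\alpha_S=\gamma/4$ and $\alpha_{i-1}-\alpha_i=\gamma/(4S)$. Summation by parts yields
\begin{align*}
\sum_i\inp{p_i}{w_i-z}&=\sum_i\frac{\alpha_i}2\norm{p_i}^2-\frac\gamma8\norm{P_S}^2-\frac\gamma{8S}\sum_i\norm{P_{i-1}}^2\\
&\le\frac\gamma4\sum_i\norm{p_i}^2-\frac\gamma8\norm{P_S}^2-\frac{\norm{w-z}^2}{2\gamma}.
\end{align*}
The inequality uses $\alpha_i\le\gamma/2$, $\norm{w_i-z}\le\gamma\norm{P_{i-1}}/2$ and convexity of $\norm\cdot^2$. The update of $z$ gives
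\[
\inp{P_S}{z-x^*}-\frac\gamma8\norm{P_S}^2=\frac2\gamma Z,\qquad Z:=\norm{z-x^*}^2-\norm{z^+-x^*}^2 .
\]
Average \eqref{eq:phi} over $i$ and apply Jensen's inequality to $\Phi$:
\begin{equation}\label{eq:relay}
\E\Phi(w)\le F^*+\frac{2\E Z}{\gamma S}-\frac{\E\norm{w-z}^2}{2\gamma S}+\frac{2\gamma\sigma^2}K .
\end{equation}

\emph{The anchor update.} Condition also on $w$. Apply \eqref{eq:loc2} with $2\gamma$ in place of $\gamma$, and minimize over $x$ separately for each client:
\begin{equation}\label{eq:align}
\E\avg\Big[\psi_m(u_m)+\frac{\norm{u_m-w}^2}{4\gamma}\Big]\le\E\Phi(w)+\frac{4\gamma\sigma^2}K .
\end{equation}
We have $\avg\norm{u_m-w}^2=\avg\norm{\delta_m}^2+\norm{\bar u-w}^2$, and
\[
\frac{\norm{\bar u-w}^2}{4\gamma}+\frac{\norm{w-z}^2}{2\gamma S}\ge\frac{\norm{\bar u-z}^2}{8\gamma S}.
\]
Combine \eqref{eq:relay} and \eqref{eq:align}, and multiply by $t=\gamma/\eta$. The claim follows from \eqref{eq:psi} and $\sum_m\inp{\lambda_m}{u_m}=\sum_m\inp{\lambda_m}{\delta_m}$.
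\end{proof}

\subsection{Bounding the client drift with $\zeta$ (Option I)}
Let $o_m^t=A_t(x_m-\bar x)$ at the end of epoch $t$, and let $\nu=1/(2\eta T^2)$. In epoch $t$ we have $\lambda_m=-\nu o_m^{t-1}$ and $o_m^t=o_m^{t-1}+t\delta_m$. Since $\nu t^2/2\le1/(4\eta)$,
\[
-t\inp{\lambda_m}{\delta_m}+\frac{\norm{\delta_m}^2}{4\eta}\ge\frac\nu2\big(\norm{o_m^t}^2-\norm{o_m^{t-1}}^2\big).
\]
Sum Lemma~\ref{lem:rec} over $t$, using $\sum_tt^2\le TA_T$. The final anchors satisfy
\[
\E\avg\Big[A_TF_m(x_m)+\frac\nu2\norm{o_m^T}^2\Big]\le A_TF^*+\frac{2\norm{x^*}^2}{\eta S}+\frac{6\eta TA_T\sigma^2}K .
\]
By \eqref{eq:merge}, Young's inequality and Assumption~\ref{as:3},
\[
A_TF(\bar x)\le\avg\Big[A_TF_m(x_m)+\frac\nu2\norm{o_m^T}^2\Big]+\frac{\zeta^2}{2\nu}.
\]
Here $\zeta^2/(2\nu)=\eta T^2\zeta^2$. Dividing by $A_T\ge T^2/2$ proves the bound for Option I.

\subsection{Bounding the client drift with $\tau$ (Option II)}
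Let $x$ be the common anchor in epoch $t$, and let $y=(1-\theta)x+\theta z$. The next common anchor is $x^+=y+\theta(\bar u-z)$, and $x_m^+-x^+=\theta\delta_m$. By \eqref{eq:merge} and Young's inequality,
\[
A_tF(x^+)\le\avg\Big[A_tF_m(x_m^+)-t\inp{\lambda_m}{\delta_m}+\frac{\norm{\delta_m}^2}{4\eta}+\eta t^2\norm{\lambda_m-\nabla h_m(x^+)}^2\Big].
\]
The vectors $\lambda_m-\nabla h_m(y)$ are the errors $c_m-\nabla F_m(y)$ minus their average. Their expected mean square is therefore at most $\sigma^2/K$. With Assumption~\ref{as:3} and $t\theta\le2$, we get
\[
\eta t^2\,\E\avg\norm{\lambda_m-\nabla h_m(x^+)}^2\le\frac{2\eta t^2\sigma^2}K+8\eta\tau^2\,\E\norm{\bar u-z}^2 .
\]
The condition on $\eta$ gives $8\eta\tau^2\le1/(8\eta S)$. Lemma~\ref{lem:rec} then yields
\[
\E[A_tF(x^+)-A_{t-1}F(x)]\le tF^*+\frac2{\eta S}\E\big[\norm{z-x^*}^2-\norm{z^+-x^*}^2\big]+\frac{8\eta t^2\sigma^2}K .
\]
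Summing over $t$ and dividing by $A_T$ proves the bound for Option II.

\subsection{Tuning the learning rate}
Take
\[
\eta=\min\Big\{\frac{K^2}{32L},\ \frac{D\sqrt K}{\sigma\sqrt S\,T^{3/2}},\ \eta_0\Big\},
\]
where $\eta_0=D/(\zeta\sqrt S\,T)$ for Option I and $\eta_0=1/(8\tau\sqrt S)$ for Option II. We read $1/0$ as $\infty$. The error is at most
\[
\frac{128LD^2}{SK^2T^2}+\frac{12\sigma D}{\sqrt{SKT}}
\]
plus $6\zeta D/(\sqrt S\,T)$ for Option I, or plus $32\tau D^2/(\sqrt S\,T^2)$ for Option II. This proves \eqref{eq:tuned}.\qed

\section{Proofs of Theorem~\ref{thm:lower}}
Both instances are built from a random orthonormal family. We fix the algorithm's random seed and show that its error is large with probability at least $1/2$ over the family. Averaging then gives one family on which the randomized algorithm has large expected error.

To allow queries of any norm we use $q(x)=\sqrt{D^2+\norm x^2}$ and a small $\beta>0$. The function $q$ is convex, $1$-Lipschitz and $(1/D)$-smooth. The constants in $O(\beta)$ below may depend on the problem parameters, but not on $d$, the family or $x$. We first choose $\beta$ small, and then choose $d$ large enough for Lemma~\ref{lem:hidden}.

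\subsection{Stochasticity}
\paragraph{The instance.} Assume $\sigma>0$. Let $J=2K(R+1)\le4KR$. Divide the indices $1,\dots,J$ into \emph{levels} $1,\dots,R+1$ of size $2K$, and write $r(j)$ for the level of $j$. Set
\[
G=\min\Big\{\frac\sigma2,\frac{LD\sqrt K}{48R^{3/2}}\Big\},\qquad\omega=\frac{2G^2}L,\qquad\Gamma=\frac{GD}{2\sqrt J}.
\]
Every client holds the function $F$ given by
\begin{align*}
f_j(x)&=\Gamma+G\inp{e_j}x-\frac{\omega\,r(j)}K+2\beta G\big(R+2-r(j)\big)q(x),\\
F(x)&=\max\Big\{\sum_jp_jf_j(x)-\frac\omega2\norm p^2\ :\ p\ge0,\ \sum_jp_j\le1\Big\}.
\end{align*}
This function is convex and nonnegative. The maximizer $p(x)$ is the projection of $(f_j(x)/\omega)_j$ onto the constraint set. It has the form
\begin{equation}\label{eq:water}
p_j(x)=\max\{f_j(x)-s,0\}/\omega\qquad\text{for some }s=s(x)\ge0 .
\end{equation}
We have $\nabla F=\sum_jp_j\nabla f_j$. Projections are nonexpansive, so $\nabla F$ has Lipschitz constant at most $G^2/\omega+O(\beta)\le L$.

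At $x^*=-(D/\sqrt J)\sum_je_j$, every $f_j$ is at most $-\Gamma+O(\beta)\le0$. Thus $F(x^*)=0$, and $x^*$ is a minimizer of norm $D$.

The oracle draws the index $j$ with probability $p_j(x)$ and returns $\nabla f_j(x)$. With the remaining probability it draws the index $0$ and returns $0$. It is unbiased, and its answers have norm at most $G+O(\beta)\le\sigma$.

\paragraph{One level hides the next.} We claim:
\begin{itemize}[leftmargin=2em]
\item[$(*)$] If $|\inp{e_j}x|\le\beta\norm x$ for $K$ indices of level $r$ and for all indices of higher level, then $p(x)$ vanishes on all higher levels.
\end{itemize}
Indeed, one of these $K$ indices, say $j$, has $p_j(x)\le1/K$. So $s\ge f_j(x)-\omega/K$ by \eqref{eq:water}. For any $j'$ of higher level,
\[
f_j(x)-f_{j'}(x)\ge-2\beta G\norm x+\frac\omega K+2\beta Gq(x)\ge\frac\omega K .
\]
Hence $f_{j'}(x)\le s$, and $p_{j'}(x)=0$.

\paragraph{Each round reveals at most one level.} A \emph{table} assigns an index to each of the $MKR$ oracle calls. Call it \emph{admissible} if every call in round $r$ receives $0$ or an index of level at most $r$. For each admissible table, run the algorithm with the answers that the table prescribes. In such a run, a query in round $r$ depends only on the vectors of levels below $r$ and on at most $K-1$ specified vectors of level $r$. The output depends only on the vectors of levels at most $R$.

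Apply Lemma~\ref{lem:hidden} to the queries and outputs of all these runs, and assume that its conclusion holds. We show by induction over the calls that the true run follows an admissible table. If it has done so up to some call, complete its table with zeros. The current query then belongs to our family, so $(*)$ shows that the next index is admissible.

Consequently $|\inp{e_j}{\hat x}|\le\beta\norm{\hat x}$ on level $R+1$. Taking $p$ uniform on that level gives
\[
F(\hat x)-F^*\ge\Gamma-\frac{\omega(R+1)}K-\frac\omega{4K}\ge\frac{GD}{4\sqrt{KR}}-\frac{6G^2R}{LK}\ge\frac{GD}{8\sqrt{KR}} .
\]
By the choice of $G$, this is at least $\frac1{384}\min\{\sigma D/\sqrt{KR},\ LD^2/R^2\}$.\qed

\subsection{Heterogeneity}
\paragraph{The instance.} Assume $H>0$. We may also assume $\zeta\le LD$, since lowering $\zeta$ to $LD$ does not change $H$. For parallel algorithms put $S=n=1$. For sequential algorithms put $S=M$ and $n=\lfloor M/2\rfloor$. Set
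\[
J=12R+1,\qquad\rho=\frac D{\sqrt{nJ}},\qquad G=\frac\zeta{2\sqrt J},\qquad\ell=\frac{\min\{L,\tau\sqrt S\}}4 .
\]
Let $\chi(s)=\max_{0\le p\le G}\{ps-p^2/(2\ell)\}$. This function is convex, $G$-Lipschitz and $\ell$-smooth. It vanishes for $s\le0$, and $\chi(s)\ge\frac12\min\{\ell s^2,Gs\}$ for $s\ge0$.

Take $nJ$ orthonormal vectors $e_{b,j}$, arranged in \emph{chains} $b=1,\dots,n$ of length $J$. Put $t_{b,0}=\rho$ and $t_{b,j}=\inp{e_{b,j}}x$. For $1\le j\le J$, define the \emph{link}
\[
\Lambda_{b,j}(x)=\chi\big(t_{b,j-1}-t_{b,j}-2\beta q(x)\big)+3\beta Gq(x).
\]
It is convex, because it is the maximum over $p\in[0,G]$ of an affine function plus $\beta(3G-2p)q$.

Group the clients into $\lfloor M/2\rfloor$ pairs, and give any remaining client the zero function. In the sequential case pair $b$ receives chain $b$. In the parallel case every pair receives the single chain. One member of a pair holds the sum of the odd links, and the other holds the sum of the even links. Gradients are exact.

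\paragraph{Checking the assumptions.} Put $e_{b,0}=0$. The vectors $e_{b,j-1}-e_{b,j}$ belonging to one client are orthogonal and have norm at most $\sqrt2$. Let $\Pi_b$ project onto the span of that client's chain. Then
\begin{align*}
\norm{\nabla F_m(x)}&\le G\sqrt{2J}+O(\beta)\le\zeta,\\
\norm{\nabla F_m(x)-\nabla F_m(y)}&\le2\ell\norm{\Pi_b(x-y)}+O(\beta)\norm{x-y}.
\end{align*}
So $F_m$ is $L$-smooth. Different chains are orthogonal, so in both cases
\[
\avg\norm{\nabla F_m(x)-\nabla F_m(y)}^2\le\Big(\frac{8\ell^2}S+O(\beta)\Big)\norm{x-y}^2\le\tau^2\norm{x-y}^2 .
\]
A variance is at most a second moment, so Assumption~\ref{as:3} holds.

The function $F$ is a positive multiple of $q$ plus nonnegative $\chi$-terms. All $\chi$-terms vanish at $\rho\sum_{b,j}e_{b,j}$, which has norm $D$. Hence $F$ has a minimizer of norm at most $D$, and $F^*=O(\beta)$.

\paragraph{Each visit advances at most two links.} Consider a visit to a holder of chain $b$. In the parallel case let $k$ be the number of the round. In the sequential case let $k$ count the visits to pair $b$ so far, including this one. The \emph{cutoff} of the visit is $i=2k-1$ for a holder of odd links and $i=2k$ for a holder of even links.

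The \emph{truncated oracle} omits the $\chi$-terms of the links $j>i$. By parity, these links have $j\ge i+2$. They involve only vectors $e_{b,j'}$ with $j'>i$.

For each fixed schedule of clients, run the algorithm with the truncated oracle. If it departs from the schedule, set its remaining queries and its output to zero. Each query is then a function of a fixed set of vectors. Within the visited chain this set lies in $\{e_{b,1},\dots,e_{b,i}\}$, because the earlier visits known to the client had cutoffs at most $2k-2$ in that chain.

Apply Lemma~\ref{lem:hidden} to the queries and outputs of all these runs, and assume that its conclusion holds. Every omitted $\chi$-term has argument at most $2\beta\norm x-2\beta q(x)<0$, so its gradient is zero. By induction, the true run equals the truncated run for its own schedule.

At least half of the chains end with $k\le6R$. In the parallel case this is because $k=R$, and in the sequential case it follows from $MR\le3nR$. For each such chain $|t_{b,J}|\le\beta\norm{\hat x}$ at the output. Since $\Lambda_{b,j}\ge\chi(t_{b,j-1}-t_{b,j})+\beta Gq$, Jensen's inequality gives
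\[
\sum_j\Lambda_{b,j}(\hat x)\ge J\chi\Big(\frac{\rho-t_{b,J}}J\Big)+J\beta Gq(\hat x)\ge J\chi\Big(\frac\rho J\Big).
\]
Finally, $F$ equals $\lfloor M/2\rfloor/M\ge1/3$ times the average of the chain sums, which are nonnegative. Therefore
\[
F(\hat x)-F^*\ge\frac1{12}\min\Big\{\frac{\ell D^2}{nJ^2},\frac{\zeta D}{2\sqrt n\,J}\Big\}-O(\beta)\gtrsim\min\Big\{\frac{LD^2}{SR^2},\frac H{\sqrt S}\Big\}.
\]
For $S=1$ the last minimum is $H$, because $\tau\le L$.\qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sc}}

\subsection{Upper bounds for arbitrary heterogeneity}
We need two bounds for methods of a known type. We prove them in the form used here.

\begin{lemma}\label{lem:arb}
Under Assumptions~\ref{as:1} and~\ref{as:2},
\[
\Epar\lesssim\frac{LD^2}{R^2}+\frac{\sigma D}{\sqrt{MKR}}.
\]
If $R\ge\max\{3,4t_0\}$, where $t_0=\lceil\log_2\log_2M\rceil$, then also
\[
\Eseq\lesssim\frac{LD^2}{MR^2}+\frac{\sigma D}{\sqrt{MKR}}.
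\]
\end{lemma}
\begin{proof}
\emph{Parallel.} Run $\texttt{Local}(F,0,\gamma)$ for $R$ steps, averaging the $MK$ gradients of one round in each step. For $\gamma\le R^2/(8L)$, inequality \eqref{eq:loc2} bounds the error by $\norm{x^*}^2/\gamma+2\gamma\sigma^2/(MKR)$. Optimize over $\gamma$.

\emph{Sequential.} Let $\eta\le1/(4L)$, $W_0=1/M$, $a_t=\sqrt{W_{t-1}}$ and $W_t=W_{t-1}+a_t$. Start from $x=z=0$, and run $T=\lfloor R/2\rfloor$ epochs of two rounds each.

In epoch $t$ put $\theta=a_t/W_t$ and $z_0=z$. First, each client computes the mean $c_m$ of $K$ gradients at $x$. Then, for $i=1,\dots,M$, draw a uniform client $m$. Let $\hat g_i$ be the mean of $K$ of its gradients at $y_i=(1-\theta)x+\theta z_{i-1}$, and set
\[
g_i=\hat g_i-c_m+\bar c,\qquad z_i=z_{i-1}-\eta a_tg_i,\qquad x^i=(1-\theta)x+\theta z_i .
\]
The epoch ends with $x^+=\frac1M\sum_ix^i$ and $z^+=z_M$.

The error $\xi_i=g_i-\nabla F(y_i)$ has conditional mean zero. By \eqref{eq:breg},
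\[
\E\norm{\xi_i}^2\le\frac{\sigma^2}K+\E\avg\norm{\nabla F_m(y_i)-c_m}^2\le\frac{3\sigma^2}K+4L\,\E D_F(x,y_i).
\]
Put $\Delta_i=z_i-z_{i-1}$. Smoothness, convexity and $a_t^2\le W_t$ give
\[
W_tF(x^i)\le W_{t-1}\big[F(x)-D_F(x,y_i)\big]+a_tF^*+a_t\inp{g_i-\xi_i}{z_i-x^*}+\frac L2\norm{\Delta_i}^2 .
\]
We also have
\begin{gather*}
2\eta a_t\inp{g_i}{z_i-x^*}=\norm{z_{i-1}-x^*}^2-\norm{z_i-x^*}^2-\norm{\Delta_i}^2,\\
-a_t\inp{\xi_i}{\Delta_i}\le\frac{\norm{\Delta_i}^2}{4\eta}+\eta W_{t-1}\norm{\xi_i}^2.
\end{gather*}
Take expectations. Since $4\eta L\le1$, the terms in $D_F$ and in $\norm{\Delta_i}^2$ have nonpositive coefficients. Averaging over $i$ gives
\[
W_t\E[F(x^+)-F^*]\le W_{t-1}\E[F(x)-F^*]+\frac{\E[\norm{z-x^*}^2-\norm{z^+-x^*}^2]}{2\eta M}+\frac{3\eta W_{t-1}\sigma^2}K .
\]
Sum over $t$ and use $F(0)-F^*\le L\norm{x^*}^2/2$. The final error is at most
\[
\frac{\norm{x^*}^2}{\eta MW_T}+\frac{3\eta T\sigma^2}K.
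\]
From $W_t\ge\sqrt{W_{t-1}}$ we get $W_{t_0}\ge1/2$. After that, $\sqrt{W_t}$ grows by at least $1/3$ per epoch. Since $T\ge2t_0$, we have $W_T\ge T^2/36$. Choose $\eta=\min\{1/(4L),\,D\sqrt K/(\sigma\sqrt M\,T^{3/2})\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Each term of \eqref{eq:par} and \eqref{eq:seq} is a lower bound, by Theorem~\ref{thm:lower}, Lemma~\ref{lem:wbss} and \eqref{eq:seqstat}. Hence so is each sum, up to a constant.

For the upper bound in \eqref{eq:par}, use Lemma~\ref{lem:arb} if $LD^2/R^2\le\sigma D/\sqrt{KR}$. Otherwise use \eqref{eq:tuned} with $S=1$.

For \eqref{eq:seq}, take the better of Lemma~\ref{lem:arb} and \eqref{eq:tuned} with $S=M$. This gives the right side of \eqref{eq:seq} plus $LD^2/(MK^2R^2)$. The extra term is at most $\sigma D/\sqrt{MKR}$ when $\sigma\ge LD/\sqrt{MK^3R^3}$.\qed

\subsection{Proof of Corollary~\ref{cor:sc}}
\emph{Lower bounds.} Put $D_0^2=2\epsilon/\mu\le D^2$. Take a convex instance with parameters $(L/2,D_0,\sigma,\zeta,\tau/2)$, and add $\frac\mu2\norm x^2$ to every $F_m$. This leaves each $h_m$ unchanged, and the new minimizer has norm at most $D_0$. Error $\epsilon$ on the new instance gives error at most $2\epsilon=\mu D_0^2$ on the old one.

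Every lower bound in Theorem~\ref{thm:lower}, Lemma~\ref{lem:wbss} and \eqref{eq:seqstat}, evaluated at $D_0$ and $R_\epsilon$ for the relevant schedule, is therefore $\lesssim\mu D_0^2$. For large $\kappa$ this rules out the branch $LD_0^2$ of the statistical term. Solving each inequality for $R_\epsilon$ gives the terms of $R_*$.

\emph{Upper bounds.} We restart the algorithms. For a fixed learning rate, each of our upper bounds is affine in the initial squared distance to $x^*$. It thus holds with $D=\rho$ from any random starting point $x$ with $\E\norm{x-x^*}^2\le\rho^2$.

Start with $\rho=D$, and run a stage with expected error at most $\mu\rho^2/4$. By strong convexity, the next stage can use $\rho^2/2$. Stop after the first stage with $\mu\rho^2/4\le\epsilon$. There are $O(\log(\mu D^2/\epsilon))$ stages, and all of them have $\rho^2\ge2\epsilon/\mu$.

By \eqref{eq:tuned} and Lemma~\ref{lem:arb}, a parallel stage takes $O(R_*)$ rounds. A sequential stage takes $O(R_*+t_0+\sqrt{\kappa/M}/K)$ rounds. The condition on $\sigma$ gives $\sqrt{\kappa/M}/K\le\sigma^2/(\mu MK\epsilon)\le R_*$.\qed

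\section{Related work and limitations}

\paragraph{Origins of the upper bounds.} \texttt{Local} is accelerated stochastic dual averaging \citep{xiao,lan12}. Solving proximal problems to relative accuracy follows \citet{ms} and projective splitting \citep{eckstein}. The nested acceleration in \eqref{eq:psi} is related to accelerated gradient sliding \citep{sliding}. Option I is a multiplier method, and is close in spirit to communication sliding \citep{llz}, which attains a $1/R$ rate for Lipschitz objectives. Option II uses control variates as in \citet{scaffold}. It can be viewed as a stochastic, sequential relative of the method of \citet{jiang}, whose analysis also uses an inequality of the form \eqref{eq:merge}. The sequential method in Lemma~\ref{lem:arb} is accelerated variance reduction \citep{katyusha,varag}, with the weights of \citet{song}. What we add is Lemma~\ref{lem:rec}, which treats noise, a fixed local budget and the relay length together, without logarithmic losses.

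\paragraph{Origins of the lower bounds.} Splitting a chain between two clients is due to \citet{arjevani}. One chain per pair, with random rotations and flat regions, is due to \citet{ws16}. Our version meets the constraints on $L$, $\zeta$ and $\tau$ at once. The stochastic instance smooths the maximum function of \citet{nem}, as \citet{graph} do. Its new features are the levels of width $2K$ and the oracle that samples a single piece.

\paragraph{Limitations.}
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item For $\sigma<LD/\sqrt{MK^3R^3}$ the sequential bounds can differ. The upper bound has the term $LD^2/(MK^2R^2)$, while \eqref{eq:seqstat} has $LD^2/(MKR)^2$. We do not know the exact rate there.
\item The lower bounds cover every client order, including the reshuffling used by \texttt{SSL}. The sequential upper bounds sample clients with replacement. Our methods also keep per-client vectors and are tuned with the problem parameters.
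\item The results are worst-case statements for convex objectives in high dimension. We do not treat non-convex objectives and report no experiments.
\end{enumerate}

\end{document}
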